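# Stochastic Games as Monotone Circuits: An Inapproximability Threshold for MDPs with Marginal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded parameter Markov decision process (BMDP) constrains each transition probability separately. We consider a slightly richer model, in which the next state is a pair in $\{1,\dots,m\}^2$ and only its two marginals are known, and ask whether a small game can stand in for it. The transitions of the game are fixed before the rewards are known, and each of its rewards is a constant or a copy of an original reward. We prove that a turn-based stochastic game or BMDP of this kind, whose average reward is always within $1/2-\eta$ of the true one, has size $\exp(\Omega((\eta^2m/\log^2m)^{1/3}))$.

The bound extends to systems of monotone nonexpansive equations of bounded fan-in, with arbitrary cycles. For such systems, telling value $1$ from value at most $\gamma$ takes polynomial size when $\gamma=O(m^{-1/2})$, and superpolynomial size when $\gamma=\omega(m^{-1/2}\log^{5/2}m)$. The lower bound fails if any Lipschitz constant greater than $1$ is allowed.

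## 1 Introduction

In a BMDP [2], each transition probability is known to lie in an interval. Tewari and Bartlett [1] studied the best and the worst long term average reward in this model. They showed that only finitely many of the admissible MDPs matter, so that the problem is in effect a finite game. They also gave algorithms that repeat a monotone, contracting update. At the end of their paper they propose a richer language of constraints, and observe that the update then becomes harder to carry out.

This paper concerns one of the mildest enrichments. Suppose that the next state has two components, each with $m$ values. We know the distribution of each component, but not how the two are correlated. The constraints are then bounds on sums of transition probabilities.

One might hope to keep the existing algorithms and change the model, replacing the constrained transition by a small game. The game could have auxiliary states, a second player and cycles, and it could be allowed some error. If only one marginal is constrained, this is easy: chance selects the first component and a player selects the second. With two marginals, the reduction of Chatterjee et al. [3] applies, but it uses one action for each of the $m!$ vertices of the constraint set.

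We show that no small game works, even very roughly. The value lies in $[0,1]$, so the constant guess $1/2$ has error $1/2$. To improve on this guess by any fixed amount, a turn-based game or BMDP needs size $\exp(m^{1/3-o(1)})$. The same holds for concurrent games with a bounded number of actions. It also holds for robust MDPs with arbitrary uncertainty sets on a bounded number of successors. Throughout, the game must serve for all reward functions, and its rewards must be constants or copies of the original ones. The result is therefore about the size of models and not about running time. Indeed, discounted problems with linear constraints can be solved in polynomial time [4].

The closest earlier work is on circuits without cycles. Jerrum and Snir [5] proved lower bounds for exact dynamic programs built from maxima and sums, and Jukna and Seiwert [6] treated approximate ones. Razborov [7] used his approximation method to show that monotone Boolean circuits for perfect matching have superpolynomial size. Cavalar, Göös, Riazanov, Sofronova and Sokolov [8] raised this bound to $\exp(m^{1/3-o(1)})$. Pudlák [9] and Haken and Cook [10] obtained lower bounds for monotone circuits with real values. We use Razborov's method. Our Lemma 6 adapts the matching sunflower lemma of [8], including its partition of the vertices into blocks, and our exponent $1/3$ comes from there.

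These results do not apply to games, because games have cycles. Unrolling the cycles multiplies the size by the number of iterations, which is unbounded as the discount factor tends to $1$. This obstacle is real: we show that cyclic monotone equations of linear size can detect a perfect matching if their gates may expand distances by any factor $1+\delta$. Our contribution is a version of the approximation method that handles cycles when the gates are nonexpansive. The approximators are defined all at once by a fixed point equation, and a maximum principle replaces the usual induction over gates. We know of no earlier lower bound of this kind for approximation by stochastic games.

The paper is organized as follows. Section 2 defines the models and states two preliminary results, the second of which is proved in the appendix. Section 3 proves the lower bound. Section 4 gives two constructions which show that neither the range of $\gamma$ nor the condition on the gates can be much relaxed.

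## 2 Preliminaries

Let $m\ge2$ and $E=\{1,\dots,m\}^2$. Define the set of distributions with uniform marginals,
$$\mathcal C:=\Big\{q\in\mathbb R_+^{E}\ :\ \forall i,\ \sum_jq(i,j)=\tfrac1m\ \ \&\ \ \forall j,\ \sum_iq(i,j)=\tfrac1m\Big\}.$$
The model to be approximated has state space $E\cup\{s_0\}$ and one action. The states in $E$ are absorbing, and the transition from $s_0$ may be any element of $\mathcal C$. For rewards $R:E\to[0,1]$, the optimistic and pessimistic average rewards from $s_0$ are
$$h(R):=\max_{q\in\mathcal C}q^TR,\qquad h^{\rm pes}(R):=\min_{q\in\mathcal C}q^TR=1-h(\mathbf 1-R).$$

We identify a reward function with values in $\{0,1\}$ with a bipartite graph on $m$ rows and $m$ columns. By Birkhoff's theorem, $m\,h(R)$ is then the size of a largest matching in $R$. For $0<\gamma<1$, we say that a function $f$ on graphs *separates at $\gamma$* if
$$f(X)>f(Y)\quad\text{whenever}\quad h(X)=1\ \text{ and }\ h(Y)\le\gamma .$$
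No margin is required. Since there are finitely many graphs, this property survives small perturbations of $f$.

A *surrogate of arity $d\ge 2$* is a finite model of one of the following kinds, with a distinguished initial state.

1. A turn-based stochastic game, or in particular an MDP.
2. A BMDP with arbitrary real bounds, under the optimistic or the pessimistic criterion.
3. A concurrent zero-sum stochastic game with at most $d$ action pairs at each state.
4. A robust MDP, under either criterion, in which each state-action pair has its own nonempty compact set of distributions on at most $d$ successors.

For the first two kinds we take $d=2$. The transition data do not depend on $R$. Each state is assigned, once and for all, either a constant reward in $[0,1]$ or the reward $R(e)$ for some $e\in E$. The surrogate has *size at most $K$* if it has at most $K$ states and each player has at most $K$ actions at each state.

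The *value* of a surrogate is its $\alpha$-discounted value at the initial state, normalized by $1-\alpha$. We allow either a fixed $\alpha<1$ or the limit as $\alpha\to1$, when it exists. For games the limit is the average reward value [11]. For BMDPs this is Corollary 4 of [1].

All these models are instances of one notion. A *gate* is a function $F:[0,1]^k\to[0,1]$ that is nondecreasing in each argument and satisfies
$$|F(u)-F(u')|\le\|u-u'\|_\infty .$$
A *program* of fan-in $d$ has a finite set of nodes, an output node $x_0$, and one equation
$$v(x)=F_x(v,R)$$
for each node $x$. Here $F_x$ is a gate with at most $d$ arguments, each of which is a node value $v(x')$ or an input $R(e)$. Cycles are allowed. By the Knaster–Tarski theorem, the equations have a least solution $v_R$. The *output* of the program is $v_R(x_0)$.

**Lemma 1.** *For $0<\beta<1$, the equations $v(x)=\beta F_x(v,R)$ have a unique solution $v_R^\beta$. If $u(x)\ge\beta F_x(u,R)$ for all $x$, then $u\ge v^\beta_R$. Moreover, $v_R^\beta\to v_R$ as $\beta\to1$.*

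*Proof.* The map $v\mapsto\beta F(v,R)$ is a monotone contraction, so it has a unique fixed point. Its iterates from $u$ decrease to that point, which proves the second claim. Taking $u=v_R$ gives $v^\beta_R\le v_R$. Every limit point of $v_R^\beta$ as $\beta\to1$ solves the original equations and is at most $v_R$, so it equals $v_R$. ∎

**Lemma 2.** *For each $\alpha<1$, the $\alpha$-discounted value of a surrogate of arity $d$ and size at most $K$ is the output of a program of fan-in $d$ with $O(K^7)$ nodes. The equations of this program have a unique solution for every $R$.*

## 3 The Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $d\ge2$ and $0<\gamma<1$, a program of fan-in $d$ whose output separates at $\gamma$ has at least $2^w$ nodes, where*
$$w=\left\lfloor\frac cd\Big(\frac{\gamma^2m}{\ln^2m}\Big)^{1/3}\right\rfloor .$$

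**Corollary 4.** *Let $0<\eta<1/2$. Suppose that a surrogate of arity $d$ and size at most $K$ has value within $1/2-\eta$ of $h(R)$ for every $R\in\{0,1\}^E$. Then*
$$\log_2K\ \ge\ \frac c{7d}\Big(\frac{\eta^2m}{\ln^2m}\Big)^{1/3}-O(1).$$
*The same holds with $h^{\rm pes}$ in place of $h$.*

*Proof.* The value is at least $1/2+\eta$ when $h(R)=1$, and at most $1/2$ when $h(R)\le\eta$. So it separates at $\eta$. If it is a limit of discounted values, then one of these also separates at $\eta$. Now apply Lemma 2 and Theorem 3.

For $h^{\rm pes}$, replace each gate $F$ of the program by the gate $u\mapsto1-F(\mathbf 1-u)$. Since solutions are unique, this changes the output $f(R)$ into $1-f(\mathbf 1-R)$, and the same argument applies. ∎

The corollary does not depend on the marginals being known exactly. Replace $\mathcal C$ by any compact set of distributions that contains $\mathcal C$ and whose marginal probabilities are all at most $\lambda/m$. A graph with a perfect matching still has optimistic value $1$. By König's theorem, a graph with $h(Y)\le\eta/\lambda$ has a vertex cover of size at most $\eta m/\lambda$, and so has optimistic value at most $\eta$. The bound therefore holds with $\eta/\lambda$ in place of $\eta$.

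The proof of Theorem 3 takes up the rest of this section. We will find a graph $X$ with a perfect matching whose output is already accounted for by $w$ of its edges. We will then find a graph $Y$ with a small vertex cover that contains those edges and has at least the same output.

### 3.1 Flowers of Matchings

We use the following form of the spread lemma. It is due to Alweiss, Lovett, Wu and Zhang [12], with the dependence on the parameters obtained by Rao [13]. The statement is Theorem 3 of [14].

**Theorem 5.** *There is a constant $B\ge1$ with the following property. Let $k\ge2$, $0<p,\epsilon\le1/2$ and $r\ge Bp^{-1}\ln(k/\epsilon)$. Let $\mathcal S$ be a family of at least $r^k$ sets of size $k$, such that each nonempty set $T$ lies in at most $r^{k-|T|}$ of them. If $U$ contains each element independently with probability $p$, then $U$ contains a member of $\mathcal S$ with probability at least $1-\epsilon$.*

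The conclusion also holds for $k=1$, since $(1-p)^r\le e^{-pr}\le\epsilon$.

Take $c=(3136\,eB^2)^{-1/3}$ in Theorem 3. There is nothing to prove if $w=0$, so assume $w\ge1$ and set
$$W=dw,\qquad p=\gamma/4,\qquad\epsilon=m^{-6W},\qquad r=7BW\ln m/p .$$
Since $2W\le m^W$, we have $r\ge Bp^{-1}\ln(2W/\epsilon)$. The choice of $c$ gives
$$eWr^2\le m/4. \tag{1}$$
In particular $r\le m$, and therefore
$$2\le W\le pm\le m/4 . \tag{2}$$

Let $\mathcal P$ be the set of matchings with at most $W$ edges, including the empty one. Then $|\mathcal P|\le(m^2+1)^W\le m^{3W}$.

Let $U$ contain each of the $2m$ vertices independently with probability $p$, and let $Y_U$ be the graph of all edges with at least one end in $U$. Since $U$ is a vertex cover of this graph, $h(Y_U)\le|U|/m$.

A nonempty family $\mathcal F\subseteq\mathcal P$ is a *flower with core $P$* if every member of $\mathcal F$ properly contains $P$, and
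$$\Pr\big[\,P\subseteq Y_U\text{ and no member of }\mathcal F\text{ is contained in }Y_U\,\big]\le\epsilon . \tag{3}$$

**Lemma 6.** *Let $1\le\ell\le W$. Every family of at least $(m/4)^\ell$ matchings with $\ell$ edges contains a flower.*

*Proof.* Colour the vertices independently and uniformly with $\ell$ colours. Call a matching with $\ell$ edges *aligned* if the two ends of each edge have the same colour and different edges have different colours. A given matching is aligned with probability $\ell!/\ell^{2\ell}\ge(e\ell)^{-\ell}$. By (1), there is a colouring for which at least $r^{2\ell}$ members of the family are aligned. Fix it. An aligned matching $Q$ is determined by its vertex set $V(Q)$.

Choose a largest set $Z$ of fewer than $2\ell$ vertices that lies in $V(Q)$ for at least $r^{2\ell-|Z|}$ aligned members $Q$. The empty set qualifies, so $Z$ exists. Let $\mathcal F$ consist of the aligned members with $Z\subseteq V(Q)$.

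The sets $V(Q)\setminus Z$, for $Q\in\mathcal F$, satisfy the hypothesis of Theorem 5 with $k=2\ell-|Z|$. For $|T|<k$ this follows from the maximality of $Z$, and for $|T|\ge k$ it is immediate. So, with probability at least $1-\epsilon$, some $Q\in\mathcal F$ has $V(Q)\setminus Z\subseteq U$.

Let $P$ be the set of pairs of vertices of $Z$ that have the same colour. For every $Q\in\mathcal F$, these pairs are exactly the edges of $Q$ with both ends in $Z$. Thus $P\subseteq Q$, and the inclusion is proper because $|Z|<2\ell$. Each edge of $Q\setminus P$ has an end outside $Z$. Hence $P\subseteq Y_U$ and $V(Q)\setminus Z\subseteq U$ together imply $Q\subseteq Y_U$. This proves (3). ∎

### 3.2 Approximators for a Program with Cycles

Suppose, for a contradiction, that a program with $N<2^w$ nodes separates at $\gamma$. By Lemma 1, we can fix $\beta<1$ such that $R\mapsto v^\beta_R(x_0)$ also separates at $\gamma$.

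An *approximator* assigns a number $\phi(x,P)\in[0,1]$ to each node $x$ and each $P\in\mathcal P$. For a graph $G$, define a vector of node values by
$$\phi_G(x):=\max\{\phi(x,P)\ :\ P\in\mathcal P,\ P\subseteq G\}.$$
We require $\phi$ to satisfy, for all $x$ and $P$,
$$\phi(x,P)=\max\Big\{\ \beta F_x(\phi_P,P),\ \ \max_{\mathcal F}\ \min_{Q\in\mathcal F}\phi(x,Q)\ \Big\}. \tag{4}$$
Here $\mathcal F$ ranges over the flowers with core $P$, and the second term is omitted if there are none. In the first term the matching $P$ is used as the input graph.

The right hand side of (4) is a monotone function of $\phi$ with values in $[0,1]$. By the Knaster–Tarski theorem, (4) has a solution, and we fix one. The next two lemmas compare it with the true node values.

**Lemma 7.** *There is a perfect matching $X$ and a set $P\subseteq X$ of at most $w$ edges such that $\phi(x_0,P)\ge v^\beta_X(x_0)$.*

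*Proof.* Call $Q\in\mathcal P$ a *record* for the node $x$ if $\phi(x,Q)>\phi(x,P)$ for every proper subset $P$ of $Q$.

The records for $x$ contain no flower. Indeed, suppose that $\mathcal F$ is a flower of records with core $P$, and let $Q$ minimize $\phi(x,\cdot)$ over $\mathcal F$. Then (4) gives $\phi(x,P)\ge\phi(x,Q)$, although $P$ is a proper subset of the record $Q$. By Lemma 6, each node therefore has fewer than $(m/4)^\ell$ records with $\ell$ edges, for $1\le\ell\le W$.

A uniformly random perfect matching contains a given matching of $\ell\le W$ edges with probability
$$\frac1{m(m-1)\cdots(m-\ell+1)}\le(2/m)^\ell,$$
by (2). So the probability that it contains a record with more than $w$ edges, for some node, is at most
$$N\sum_{\ell>w}2^{-\ell}=N2^{-w}<1 .$$
Fix a perfect matching $X$ that contains no such record.

For each node $x$, let $P_x$ be a smallest subset of $X$ in $\mathcal P$ with $\phi(x,P_x)=\phi_X(x)$. It is a record for $x$, so $|P_x|\le w$.

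Now fix $x$. Let $P$ be the union of the sets $P_{x'}$, for the nodes $x'$ that are arguments of $F_x$, together with the edges $e\in X$ for which $R(e)$ is an argument of $F_x$. Then $P\subseteq X$ and $|P|\le dw=W$. Each argument of $F_x$ takes the same value under $(\phi_P,P)$ as under $(\phi_X,X)$. By (4),
$$\phi_X(x)\ \ge\ \phi(x,P)\ \ge\ \beta F_x(\phi_P,P)\ =\ \beta F_x(\phi_X,X).$$
This holds for every $x$, so Lemma 1 gives $\phi_X\ge v^\beta_X$. The set $P_{x_0}$ has the required property. ∎

**Lemma 8.** *With probability at least $1-p^w/4$, we have $\phi(x,P)\le v^\beta_{Y_U}(x)$ for all nodes $x$ and all $P\in\mathcal P$ with $P\subseteq Y_U$.*

*Proof.* For each pair $(x,P)$ such that $P$ is the core of some flower, fix one flower $\mathcal F_{x,P}$ that attains the inner maximum in (4). These choices do not depend on $U$.

Call $U$ *good* if, for each such pair with $P\subseteq Y_U$, some member of $\mathcal F_{x,P}$ is contained in $Y_U$. By (3), the probability that $U$ is not good is at most
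$$N|\mathcal P|\,\epsilon\ \le\ m^W\,m^{3W}\,m^{-6W}\ =\ m^{-2W}\ \le\ p^w/4 .$$
The last step uses $p\ge1/m$ and $m^W\ge4$, both of which follow from (2).

Let $U$ be good, and write $Y=Y_U$. Define
$$D:=\max\{\phi(x,P)-v^\beta_Y(x)\ :\ x\text{ a node},\ P\in\mathcal P,\ P\subseteq Y\},$$
and suppose that $D>0$. Among the pairs $(x,P)$ attaining this maximum, choose one with $|P|$ as large as possible.

Suppose first that $\phi(x,P)$ equals the second term in (4). Some $Q\in\mathcal F_{x,P}$ is contained in $Y$, and it satisfies $\phi(x,Q)\ge\phi(x,P)$ and $|Q|>|P|$. This contradicts the choice of $(x,P)$.

So $\phi(x,P)$ equals the first term. By the definition of $D$, we have $\phi_P(x')\le v^\beta_Y(x')+D$ for every node $x'$. Also $P\subseteq Y$. Since $F_x$ is monotone and nonexpansive,
$$\phi(x,P)\ =\ \beta F_x(\phi_P,P)\ \le\ \beta F_x(v^\beta_Y,Y)+\beta D\ =\ v^\beta_Y(x)+\beta D .$$
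This says that $D\le\beta D$, which is impossible. Hence $D\le0$. ∎

The error $\epsilon$ has been paid only once for each pair $(x,P)$, however often a computation would pass through $x$. This is why the bound does not depend on $\beta$.

*Proof (of Theorem 3).* Let $X$ and $P$ be given by Lemma 7. Consider the event that $U$ contains the row end of every edge of $P$, and at most $3\gamma m/4$ other vertices.

The first condition holds with probability at least $p^w$. The number of other vertices in $U$ is independent of it and has mean at most $2mp=\gamma m/2$. By Markov's inequality, the second condition holds with probability at least $1/3$. So the event has probability at least $p^w/3$, and we can choose a set $U$ in it for which the conclusion of Lemma 8 also holds.

For this set, $P\subseteq Y_U$. By (2), $|U|\le w+3\gamma m/4\le\gamma m$, so $h(Y_U)\le\gamma$. On the other hand $h(X)=1$, and
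$$v^\beta_X(x_0)\ \le\ \phi(x_0,P)\ \le\ v^\beta_{Y_U}(x_0).$$
This contradicts separation at $\gamma$. ∎

## 4 Limits of the Lower Bound

### 4.1 Small Values of $\gamma$

Theorem 3 is informative only when $\gamma^2m$ is large. The following construction shows that this is the right quantity.

**Theorem 9.** *Let $m\ge4$ and $0<\gamma\le1/4$. There is a program of fan-in $2$ with $O(m^{3+8\gamma^2m})$ nodes that separates at $\gamma$. It has no cycles, and its gates are minima, maxima and convex combinations.*

*Proof.* Let $k=\lfloor\gamma m\rfloor$, so that $2k+2\le m$. Choose $b=\lfloor m/(2k+2)\rfloor$ disjoint blocks of $2k+2$ rows, and let $t=\lfloor k/b\rfloor$. Since $b\ge m/(4k+4)$, we have
$$t\le4k(k+1)/m\le8\gamma^2m .$$
Let $\mathcal I$ be the family of sets obtained by deleting $t$ rows from one block. It has at most $m^{1+t}$ members. Each has more than $k$ rows, because $t\le k$. Define
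$$f(R):=\min_{I\in\mathcal I}\ \frac1m\sum_{j=1}^m\ \max_{i\in I}R(i,j).$$
This takes $O(m^2|\mathcal I|)$ nodes.

If $R$ has a perfect matching, then every $I\in\mathcal I$ has more than $k$ neighbours, so $f(R)>k/m$.

If $h(R)\le\gamma$, König's theorem gives a vertex cover of size at most $k$. Some block contains at most $t$ rows of the cover, so some $I\in\mathcal I$ contains none. All neighbours of this $I$ belong to the cover, and $f(R)\le k/m$. ∎

The function $f$ is the value of a turn-based game: the minimizer selects $I$, chance selects a column, and the maximizer selects a row of $I$. Theorems 3 and 9 together locate the threshold for programs of bounded fan-in. Polynomial size suffices for $\gamma=O(m^{-1/2})$, and it does not suffice for $\gamma=\omega(m^{-1/2}\ln^{5/2}m)$.

### 4.2 Slightly Expansive Gates

Some bound on the fan-in is needed in Theorem 3, since $h$ is itself a gate. The bound on the Lipschitz constant is needed as well.

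**Theorem 10.** *Let $0<\delta<1$, and allow monotone gates with Lipschitz constant $1+\delta$. There is a program of fan-in $2$ with fewer than $2m^2$ nodes whose output is $1$ on graphs with a perfect matching, and less than $\delta$ on all other graphs.*

*Proof.* Having a perfect matching is a monotone property. So there are nonempty sets $J_1,\dots,J_L\subseteq E$ such that a graph has a perfect matching exactly when it meets every $J_i$. Choose distinct numbers $t_1,\dots,t_L\in(0,\delta)$. For $e\in E$, define
$$Z_e:=\{1\}\cup\{t_i:e\notin J_i\},\qquad g_e(t,\rho):=t+\tfrac\delta2\,\rho\,\operatorname{dist}(t,Z_e).$$
The function $g_e$ maps $[0,1]^2$ into $[0,1]$, is monotone, and has Lipschitz constant at most $1+\delta$. Use one node for each $g_e$, and a binary tree of maxima, to write the equation
$$t=\max_{e\in E}\ g_e(t,R(e)),$$
with output $t$.

A number $t$ solves this equation exactly when $t\in Z_e$ for every edge $e$ of $R$. For the empty graph, the least solution is $0$. For any other graph, the solutions are $1$ and those $t_i$ for which $R$ misses $J_i$. ∎

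The same construction works for every nonconstant monotone property. Thus monotonicity alone puts no limit on cyclic programs. The limit comes from monotonicity together with nonexpansiveness, which are the two properties shared by Bellman operators.

## 5 Conclusion

The finite reduction in [1] cannot be extended to two families of marginal constraints at polynomial cost, as long as the reduced model keeps its transitions fixed and copies its rewards. This remains so with auxiliary states, a second player, cycles and an error close to that of a constant guess.

Two questions are left open. First, up to logarithmic factors, our bounds place the logarithm of the smallest separating program between $(\gamma^2m)^{1/3}$ and $\gamma^2m$. We have not tried to optimize the exponent. Any improvement of Lemma 6 can be used in Section 3.2 without changing the treatment of cycles. Second, our surrogates may use intervals on any number of successors, but other uncertainty sets only on a few. We do not know whether relative entropy balls with large support can approximate marginal constraints efficiently.

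## Appendix

### Proof of Lemma 2

The only step that needs work is to express an interval constraint on many successors by gates of fan-in $2$. We use two standard ideas from the study of threshold functions: processing the weights one binary digit at a time, as in [15], and bounding the weights by determinants, as in [16].

**Lemma 11.** *Let $\mathcal D=\{q\in\mathbb R^k: l\le q\le u,\ q^T\mathbf 1=1\}$ be nonempty, with $l\ge0$. The functions $V\mapsto\max_{q\in\mathcal D}q^TV$ and $V\mapsto\min_{q\in\mathcal D}q^TV$ on $[0,1]^k$ are computed by acyclic programs of fan-in $2$ with $O(k^5)$ nodes.*

*Proof.* It suffices to treat the maximum, since replacing each gate $F$ by $1-F(\mathbf 1-\cdot)$ then gives the minimum. For $z\ge0$ and $0\le b\le z^T\mathbf 1$, define
$$g_{z,b}(V):=\max\{y^TV\ :\ 0\le y\le z,\ y^T\mathbf 1=b\}.$$
If the coordinates are ordered so that $V_1\ge\dots\ge V_k$, the greedy rule (Algorithm 3 of [1]) gives
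$$g_{z,b}(V)=bV_k+\sum_{i<k}(V_i-V_{i+1})\min\{b,\ z_1+\dots+z_i\}. \tag{5}$$

*Integer bounds.* Suppose that $z$ and $b>0$ are integral, with all $z_j<2^L$. We compute $g_{z,b}/b$ with $O(k^2L)$ nodes.

Let $a$ be the largest integer with $2^a-1\le z_j$. Split $z_j$ into pieces of sizes $1,2,\dots,2^{a-1}$, together with the powers of two in the binary expansion of $z_j-2^a+1$. Each size occurs at most twice, and the subset sums are exactly $0,1,\dots,z_j$.

List all the pieces, at most $2kL$ of them, in order of size $s_1\le s_2\le\cdots$. Let $j_t$ be the coordinate to which piece $t$ belongs. The greedy maximizer is integral. Hence $g_{z,b}(V)$ is the maximum of $\sum_{t\in I}s_tV_{j_t}$ over the sets $I$ of pieces with total size $b$.

Call a pair $(t,\rho)$ *live* if $\rho>0$ and, for some such $I$, the pieces of $I$ with index at least $t$ have total size $\rho$. Then $s_t$ divides $\rho$, and
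$$0\le b-\rho\le\sum_{i<t}s_i<4ks_t .$$
So there are at most $4k$ live pairs for each $t$.

For a live pair, let $H(t,\rho)$ be the maximum of $\rho^{-1}\sum_{i\in I'}s_iV_{j_i}$ over the sets $I'$ of pieces with indices at least $t$ and total size $\rho$. Then
$$H(t,\rho)=\max\Big\{H(t+1,\rho),\ \ \tfrac{s_t}\rho V_{j_t}+\big(1-\tfrac{s_t}\rho\big)H(t+1,\rho-s_t)\Big\}.$$
Here an alternative is omitted if it refers to a pair that is not live, except that the second alternative is $V_{j_t}$ when $\rho=s_t$. Each equation takes at most two nodes, and $H(1,b)=g_{z,b}(V)/b$.

*Real bounds.* Put $z=u-l$ and $b=1-l^T\mathbf 1$, so that the required maximum is $l^TV+g_{z,b}(V)$. Consider the cone of nonnegative pairs $(z',b')$ that satisfy, for every $J\subseteq\{1,\dots,k\}$,
$$\sum_{j\in J}z'_j\le b'\ \text{ if }\ \sum_{j\in J}z_j\le b,\qquad\sum_{j\in J}z'_j\ge b'\ \text{ if }\ \sum_{j\in J}z_j\ge b .$$
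It contains $(z,b)$. By (5), for each fixed $V$, the quantity $g_{z',b'}(V)$ is linear in $(z',b')$ on this cone.

The cone is pointed, and its inequalities have coefficients in $\{-1,0,1\}$. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $k!$. By Carathéodory's theorem, $(z,b)=\sum_i\lambda_i(z^i,b^i)$ for at most $k+1$ of these vectors, with $\lambda_i\ge0$. Therefore
$$l^TV+g_{z,b}(V)=\sum_jl_jV_j+\sum_{i:\,b^i>0}\lambda_ib^i\,\frac{g_{z^i,b^i}(V)}{b^i}.$$
The coefficients $l_j$ and $\lambda_ib^i$ sum to $1$, so this convex combination takes $O(k)$ further nodes. The integer case applies to each quotient with $L=O(k^2)$, which gives $O(k^5)$ nodes in all. ∎

*Proof (of Lemma 2).* For each kind of surrogate, the normalized discounted values are the unique solution of equations
$$v(s)=(1-\alpha)\,\varrho(s)+\alpha\,\Psi_s(v),$$
where $\varrho(s)$ is a constant or an input. This is Shapley's theorem [17] for games and Theorem 1 of [1] for BMDPs. The proof of the latter applies unchanged to compact uncertainty sets.

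Each such equation is a gate of fan-in at most $2$ once $\Psi_s(v)$ is available. We compute $\Psi_s(v)$ from the state values by an acyclic program. A maximum, minimum or convex combination of at most $K$ numbers takes at most $K$ nodes of fan-in $2$, which settles the first kind. For the second kind, apply Lemma 11 to each of the at most $K^2$ state-action pairs. For the third, the value of a matrix game is monotone and nonexpansive in its at most $d$ entries, so it is a single gate. For the fourth, the maximum or minimum of $q^Tv$ over an uncertainty set is a single gate with at most $d$ arguments.

In every case there are $O(K^7)$ nodes. The added nodes are determined by the state values, so the solution is unique. ∎
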